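# Structure-Aware Stream Sampling with Offline Per-Query Accuracy at a Constant Factor in Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample of a weighted data stream serves two kinds of queries: arbitrary subset sums, and the ranges singled out by the structure of the keys. Cohen, Cormode and Duffield showed that a stream sampler holding $k$ keys gains some freedom to favor ranges if it settles for the subset guarantees of a VarOpt sample of size $k/c$. Their use of this freedom was heuristic, and gave no improved bound on range error.

We obtain the same variance and tail bounds on subsets, for any fixed $c>1$ and large enough $k$, together with a guarantee for any family of bounded linear queries specified in advance. Suppose that every input has an offline summary of $s$ reweighted keys that answers each query with root mean square error $\varepsilon$ times the total weight. Then one pass retaining $O_c(s)$ keys achieves the same error, without bias and with subgaussian tails.

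For boxes in fixed dimension $d\ge2$, the error on each box is $O(\tau\log^{d-1}k)$, where $\tau$ is the sampling threshold. This is optimal in the worst case, even among offline weighted samples. The weight-bounded summaries of the earlier work must incur error $\Omega(\tau k^{(d-1)/(2d)})$ on some inputs. Our results concern accuracy and the number of retained keys. Updates solve semidefinite programs and are not fast.

**Keywords:** Structure-aware sampling, VarOpt, Data streams, Range queries, Discrepancy

## 1. INTRODUCTION

When records arrive faster than they can be archived, later analysis must rely on a summary built before the questions are known. Take an operator who samples IP flows. Most questions concern the traffic from one block of addresses to another, which is a box in the space of source and destination pairs. Occasionally a question concerns a set with no such form, for instance the flows matching a newly discovered attack. One sample should answer the first kind very accurately and the second kind reliably.

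For the second kind, VarOpt sampling [6] is the standard solution. It runs in one pass, and its estimates are unbiased and obey Chernoff bounds. With $k$ keys and sampling threshold $\tau$, however, its error on a large range is typically of order $\tau\sqrt k$. Here $\tau=O(W/k)$, where $W$ is the total weight, and $\tau$ is much smaller when a few keys dominate.

Cohen, Cormode and Duffield brought structure into this setting. Offline, they constructed VarOpt samples with error $O(\tau k^{(d-1)/(2d)})$ on $d$-dimensional boxes [5]. For streams they introduced *weight-bounded summaries* [4]. Their main results (Theorems 3 and 4, with Lemma 7) say that a summary with tightness $c$ has the per-key variance and subset tail bounds of VarOpt at size $k/c$. The benefit on ranges was shown by experiment.

A second line of work has provable range error but gives no comparable guarantee for other subsets. The sketch of Karnin, Lang and Liberty [9] has error $O(W/k)$ on each interval of an order. Karnin and Liberty [10] extend it to query families whose combinatorial discrepancy grows at prescribed rates. Their error is proportional to that discrepancy, with additional $\log\log$ factors when all queries must be accurate at once. For boxes, the discrepancy of $k$ points is now known to be $\Theta(\log^{d-1/2}k)$: the upper bound is due to Nikolov [15], and the lower bounds to Wei [19], Wengiel [20] and Lei [12]. A bound through discrepancy therefore stops at $(W/k)\log^{d-1/2}k$. In survey statistics, Tillé [18] studies stream samples balanced on given auxiliary variables.

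The following example shows why the two kinds of accuracy conflict.

**Example 1.** *Four unit-weight keys form a $2\times2$ array with rows $\{A,B\}$ and $\{C,D\}$. The ranges are the rows and columns. Moving weight between any two keys disturbs some range. If we instead keep $\{A,D\}$ or $\{B,C\}$ with equal probability and double the weights, every range is exact.*

*The price is that $A$ and $D$ are positively correlated, which a weight-bounded summary forbids. The estimate for $\{A,D\}$ has variance 4, twice that of independent sampling.*

### 1.1 Our Contributions

We allow positive correlations, but spread them so thinly that they cost only an arbitrarily small factor in tightness. For fixed $c>1$ and large enough $k$, we prove the following.

- **Subsets.** Our sampler has the variance and tail guarantees of [4] (Theorem 2).
- **Any structure.** Fix a family of linear queries with coefficients in $[-1,1]$. Up to an arbitrarily small additive term, the error on each query is $O(\tau)$ times the error of optimally halving $\Theta(k)$ of the input keys offline (Theorem 3). Hence one pass matches the worst-case per-query error of offline weighted samples, at a constant factor in size (Corollary 4). No assumption on the growth of discrepancy is needed.
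- **Boxes.** In fixed dimension $d\ge2$, each box has error $O(\tau\log^{d-1}k)$, and this is optimal in the worst case. With high probability all boxes at once have error $O(\tau\log^{d-1/2}k)$ (Theorems 13 and 14).
- **A barrier.** We give up one requirement of weight-bounded summaries, their product inequalities. This is necessary, since those inequalities force polynomial error on boxes even offline (Theorem 15).

The sampler is a random walk whose steps are chosen by semidefinite programming, as in Bansal [1]. Its covariance condition comes from Bansal and Garg [3]. Bansal [2] used that condition offline to combine linear constraints with concentration, losing a constant factor in the exponent. We show that such a walk can run over an unbounded weighted stream within a single variance budget, with a loss close to 1 in the tail bounds, and at a cost per step controlled by the offline optimum.

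**Practicality.** The state between arrivals is just $k$ weighted keys. An update needs additional working space and solves many semidefinite programs. We assume exact real arithmetic, our constants are large, and we do not approach the $O(\log k)$ update time of the fast heuristics in [4].

**Outline.** Section 3 states the guarantees and gives the sampler. Section 4 bounds the cost of a step and derives the range guarantee. Section 5 treats particular structures, and Section 6 gives lower bounds. The remaining proofs are in the Appendix.

## 2. PRELIMINARIES

The input is a stream of distinct keys $1,\dots,n$ with positive weights $w_i$, chosen independently of our random bits. We assume $n>k$, since shorter streams are stored exactly. A *summary* is a random vector $a$ of adjusted weights on the input keys, and its size is the number of nonzero entries. We write $a_J=\sum_{i\in J}a_i$.

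**Queries.** A query is a function $q$ from the key domain to $[-1,1]$, and $q(a)=\sum_iq(i)a_i$. Ranges are identified with their indicator functions. The structure is a nonempty family $\mathcal Q$ of queries, known to the sampler. A query has *error level* $V$ if
$$\mathsf E\,(q(a)-q(w))^2\le V\quad\text{and}\quad \Pr[\,|q(a)-q(w)|\ge x\,]\le2e^{-x^2/(2V)}\ \text{ for all }x>0 .$$

**Thresholds.** For real $0<s<n$, let $\tau_s$ be the unique solution of $\sum_i\min\{1,w_i/\tau_s\}=s$. It is at most $W/s$, decreases with $s$, and does not decrease when keys are added. For $0<p\le1$, the inequality $\min\{1,px\}\ge p\min\{1,x\}$ gives
$$\tau_s/p\le\tau_{ps}.\tag{1}$$

**Poisson and VarOpt samples.** With threshold $\tau$, both keep key $i$ with probability $\min\{1,w_i/\tau\}$ and give it weight $\max\{w_i,\tau\}$. Its variance is then $w_i(\tau-w_i)_+$. Poisson sampling treats keys independently. If all keys of $J$ have $w_i<\tau$, both satisfy the Chernoff bounds
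$$\Pr[a_J\ge v]\ \ (v\ge w_J),\qquad \Pr[a_J\le v]\ \ (0<v\le w_J)\qquad\le\ e^{(v-w_J)/\tau}(w_J/v)^{v/\tau}.\tag{2}$$

**Weight-bounded summaries** [4] are nonnegative, unbiased and preserve the total weight. For some bound $M$, keys with $w_i\ge M$ are exact and all others have $a_i\le M$. They also satisfy a family of product inequalities, which includes $\mathsf E[a_ia_j]\le w_iw_j$ for $i\ne j$.

**Freedman's inequality** [8]. Let a martingale start at 0 and have increments at most $b$ in absolute value. If its conditional variances always sum to at most $v$, its final value $Z$ satisfies $\Pr[|Z|\ge x]\le2\exp(-x^2/(2v+2bx/3))$.

**Restricted invertibility** (Spielman and Srivastava [17], with parameter $1/2$). If $v_1,\dots,v_N\in\mathbb R^j$ satisfy $\sum_iv_iv_i^\top=I$, then some $\lfloor j/4\rfloor$ of them have a Gram matrix with least eigenvalue at least $j/(4N)$.

We write $\preceq$ for the positive semidefinite order, and $\operatorname{diag}C$ for the diagonal part of $C$.

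## 3. SUMMARIES BUILT FROM SMALL MOVES

### 3.1 Definition and Properties

The sampler takes a tightness $c>1$, a size $k$ and a precision $\eta$. Throughout,
$$\alpha=\frac{1-1/c}{4},\qquad k\ge\frac{18}{\alpha^2},\qquad0<\eta\le\frac1k,\qquad\tau=\tau_{k/c}.$$
Our benchmark is a small, unweighted, offline problem.

**Definition 1 (Halving error).** *The halving error of a set $B$ of $2s$ keys is*
$$\inf_b\ \sup_{q\in\mathcal Q}\ \mathsf E\,(q(b)-q(\mathbf 1_B))^2,$$
*where $b$ ranges over random vectors in $\mathbb R^B$ with at most $s$ nonzero entries. Let $h(s)$ be the largest halving error of a set of $2s$ input keys, or 0 if $2s>n$.*

The vector $b$ may be biased and may have negative entries. Doubling the smaller class of a two-coloring shows that the halving error is at most the squared discrepancy of $B$. It can be much smaller.

**Theorem 2.** *The summary $a$ produced by Algorithm 2 has size $k$, is nonnegative and unbiased, and preserves the total weight. Keys with $w_i\ge\tau$ are exact, and all others have $a_i\le\tau$. If $a^*$ is the Poisson sample with threshold $\tau$, then for every subset $J$ and every real $\theta$,*
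$$\mathsf E\,e^{\theta a_J}\le\mathsf E\,e^{\theta a^*_J}.$$
*In particular, $\mathsf{Var}[a_J]\le\sum_{i\in J}w_i(\tau-w_i)_+$, and the bounds (2) hold.*

This contains the conclusions of Theorems 3 and 4 of [4] at tightness $c$. The same summary has the following guarantee on the structure.

**Theorem 3.** *Let $H=\max\{h(s):\alpha^2k/45\le s\le k\}$. Under Algorithm 2, every $q\in\mathcal Q$ has error level*
$$\left(1440\,H/\alpha^2+12\eta k\right)\tau^2 .$$

The algorithm does not need to know $H$, which depends only on keys that occur in the stream.

**Corollary 4.** *Let $s\ge1$ be an integer and $\varepsilon>0$. Suppose every weighted input has a random summary of size at most $s$, with arbitrary real weights, whose mean squared error on each $q\in\mathcal Q$ is at most $\varepsilon^2W^2$. Take $1<c\le10/9$, $k=\lceil24s/\alpha^2\rceil$ and $\eta=\min\{1/k,\varepsilon^2\}$. Then on every stream, Algorithm 2 gives each $q\in\mathcal Q$ error level $\varepsilon^2W^2$.*

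For larger $c$ one can run with $c=10/9$, which only strengthens the subset bounds.

### 3.2 Computing a Pivot

A *pivot* removes one key from a summary that holds more than $k$. Ours shifts weight in small steps until two keys are nearly weightless, and then applies the pair pivot of [4] to those two. Set
$$p=(1-\alpha)^2,\qquad m=\lceil\alpha k\rceil .$$

**Definition 5.** *Let $A$ be a set of $m$ stored keys, and let $\sqrt a=(\sqrt{a_i})_{i\in A}$. A positive semidefinite matrix $C$ indexed by $A$ is* admissible *if*
$$\operatorname{tr}C=1,\qquad C\mathbf 1=C\sqrt a=0,\qquad(1-\alpha)C\preceq\operatorname{diag}C .$$
*The* range cost *of $A$ is $\rho(A,a)=\min_C\sup_{q\in\mathcal Q}q^\top Cq$, where $C$ is admissible and queries are restricted to $A$.*

The admissible matrices form a compact convex set, which is nonempty by Lemma 9 below. The last condition protects arbitrary subsets. The condition $C\sqrt a=0$ makes $\sum_ia_i^{3/2}$ increase at every step. A similar device for the squared norm appears in [2].

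**Algorithm 1** PIVOT$(a)$

1. Set the cap $M\leftarrow\tau_{pk}(a)$, computed from the stored weights. Set $L\leftarrow\eta^2M$ and $\delta\leftarrow\alpha L/(3\sqrt m)$.
2. While fewer than two stored keys have weight below $L$, make a *move*:
   - Let $A$ be the first $m$ stored keys with $L\le a_i\le M-L$.
   - Find an admissible $C$ with $\sup_qq^\top Cq\le\rho(A,a)+\eta$.
   - From an orthonormal eigenbasis of $C$, draw $u$ with probability equal to its eigenvalue.
   - Set $a\leftarrow a\pm\delta u$, with a uniformly random sign.
3. Take two stored keys $i,j$ with weights below $L$. With probability $a_i/(a_i+a_j)$ give their combined weight to $i$ and discard $j$. Otherwise do the reverse.

The increment $\Delta$ of a move has mean zero, covariance $\delta^2C$ and length $\delta$. It is orthogonal to $\mathbf 1$ and to $\sqrt a$. Finding $C$ is a semidefinite program with one constraint for each distinct restriction of a query to $A$. For single boxes there are $O(m^{2d})$ of these.

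### 3.3 Stream Summarization

**Algorithm 2** STREAMSAMPLE$(w_1,w_2,\dots)$

1. When key $i$ arrives, store it with $a_i\leftarrow w_i$.
2. If more than $k$ keys are stored, call PIVOT$(a)$.

**Lemma 6.** *In each pivot, $M$ equals the threshold $\tau_{pk}$ of the true weights seen so far. Every key altered up to that time has $w_i<M$ and $0\le a_i\le M$. Whenever a move is required, the set $A$ exists.*

For the analysis, fix $n$ and give keys that have not yet arrived their true weights. The whole run is then one martingale in $\mathbb R^n$ that starts at $w$ and preserves the total. From now on $M$ denotes the last cap, which is also the largest. Call a key *light* if $w_i<M$. Only light keys change. By the definition of $M$, by (1), and since $p^2\ge1-4\alpha=1/c$,
$$\sum_{i\text{ light}}a_i=\sum_{i\text{ light}}w_i\le kM,\qquad M\le M/p\le\tau.\tag{3}$$

The next lemma bounds the total movement, however long the stream is.

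**Lemma 7.** *On every outcome of the run,*
$$\sum_{\text{moves}}\delta^2\le\tfrac83kM^2,\qquad\sum_{\text{pair pivots}}a_ia_j\le2\eta kM^2,$$
*where $a_i,a_j$ are the weights entering step 3. Each call to PIVOT makes at most $24km/(\alpha^2\eta^4)$ moves.*

**Merging.** Summaries of disjoint inputs, built independently with the same parameters, can be combined by taking their union and pivoting until $k$ keys remain. The cap for the union is at least every earlier cap, and the proofs use nothing else about the order of arrivals. All our guarantees therefore hold after any fixed sequence of merges.

## 4. RANGE COST

In [4], a local range cost guides the choice of pivot. For the cost in Definition 5, a local bound yields a bound on the final error.

**Theorem 8.** *If $\rho(A,a)\le\rho^*$ at every possible move, then every $q\in\mathcal Q$ has error level $(3\rho^*+12\eta)kM^2$.*

It remains to show that cheap moves exist.

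### 4.1 Moves that Preserve a Subspace

The next lemma is a covariance form of the leverage-reducing reweighting of Cohen, Lee, Musco, Musco, Peng and Sidford [7]. The Appendix gives a direct proof.

**Lemma 9.** *For every real $m\times t$ matrix $U$ there is a symmetric matrix $S$ with*
$$0\preceq S\preceq I,\qquad SU=0,\qquad(1-\alpha)S\preceq\operatorname{diag}S,\qquad\operatorname{tr}S\ge(1-\alpha)(m-t/\alpha).$$

Put $r=\lfloor\alpha m/2\rfloor-2$. Since $\alpha^2k\ge18$, we have $r\ge7$ and $r\ge\alpha^2k/3$. For a finitely supported distribution $\pi$ on $\mathcal Q$, let $K_\pi=\mathsf E_{q\sim\pi}[qq^\top]$, restricted to $A$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$.

**Lemma 10.** *(a) If every query, restricted to $A$, is within Euclidean distance $D$ of one subspace $F$ of dimension at most $r$, then $\rho(A,a)\le8D^2/(3m)$.*

*(b) For every family $\mathcal Q$,*
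$$\rho(A,a)\le\frac8{3m}\,\sup_\pi\sum_{j>r}\lambda_j(K_\pi).$$

PROOF. Given $F$, apply Lemma 9 to a basis of $F$ together with $\mathbf 1$ and $\sqrt a$. There are at most $\alpha m/2$ columns and $\alpha<1/4$, so $\operatorname{tr}S\ge3m/8$. The matrix $C=S/\operatorname{tr}S$ is admissible. For $f\in F$ we have $q^\top Sq=(q-f)^\top S(q-f)\le\|q-f\|^2$, which proves (a).

For (b), fix $\pi$ and let $F$ be spanned by the top $r$ eigenvectors of $K_\pi$. Then $\operatorname{tr}(K_\pi S)\le\sum_{j>r}\lambda_j$. The function $\operatorname{tr}(KC)$ is bilinear, and both the admissible set and the closed convex hull of the matrices $qq^\top$ are compact and convex. The minimax theorem gives $\rho(A,a)=\sup_\pi\min_C\operatorname{tr}(K_\pi C)$, and (b) follows. □

### 4.2 Comparison with Offline Summaries

A large eigenvalue exposes a set of keys that is hard to halve. Related arguments bound hereditary discrepancy in Nikolov, Talwar and Zhang [16] and Larsen [11]. We need a version that allows arbitrary real weights.

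**Lemma 11.** *Let $A$ be any finite set of keys and $\pi$ any finitely supported distribution on $\mathcal Q$. Let $8\le j\le|A|$ and $s=\lfloor j/8\rfloor$. Some $B\subseteq A$ of size $2s$ has halving error at least $\lambda_j(K_\pi)\,js/(4|A|)$.*

PROOF. Let $P$ project onto the top $j$ eigenvectors, so that $K_\pi\succeq\lambda_jP$. The matrix $P$ is the Gram matrix of vectors $v_i\in\mathbb R^j$ with $\sum_iv_iv_i^\top=I$. Since $2s\le\lfloor j/4\rfloor$, restricted invertibility gives a set $B$ of size $2s$ on which the principal submatrix of $K_\pi$ has least eigenvalue at least $\lambda_jj/(4|A|)$.

If $b\in\mathbb R^B$ has at most $s$ nonzero entries, then $z=b-\mathbf 1_B$ has $\|z\|^2\ge s$. So for every random $b$,
$$\sup_q\mathsf E\,q(z)^2\ \ge\ \mathsf E\,z^\top K_\pi z\ \ge\ \lambda_jjs/(4|A|).\qquad\square$$

PROOF OF THEOREM 3. For $r<j\le m$, the value $s=\lfloor j/8\rfloor$ satisfies $j/15\le s\le k$, and so $s\ge\alpha^2k/45$. Lemma 11 gives $\lambda_j\le60mH/j^2$. By Lemma 10(b),
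$$\rho(A,a)\le160H/r\le480H/(\alpha^2k).$$
Apply Theorem 8 and $M\le\tau$. □

PROOF OF COROLLARY 4. Here $r\ge8s$, so $s'=\lfloor j/8\rfloor\ge s$ whenever $j>r$. The hypothesis, applied to $2s'$ unit weights, gives $h(s')\le4s'^2\varepsilon^2$. Lemma 11 then gives $\lambda_j\le16ms'\varepsilon^2/j\le2m\varepsilon^2$. By Lemma 10(b) we may take $\rho^*=16m\varepsilon^2/3$.

Since $M\le W/(pk)$ and $m\le\alpha k+1$, the error level in Theorem 8 is at most $(16\alpha+28/k)\varepsilon^2W^2/p^2$. This is below $\varepsilon^2W^2$, because $\alpha\le1/40$, $p^2\ge0.9$ and $k\ge24/\alpha^2$. □

## 5. PARTICULAR STRUCTURES

In this section $\eta=1/k$. We apply Lemma 10(a) with subspaces that are standard in discrepancy theory. They go back to Beck and Fiala, and to Beck's work on boxes; see [13].

### 5.1 Partition and Hierarchy

**Corollary 12.** *If $\mathcal Q$ consists of ranges and each key lies in at most $g$ of them, then each range has error level $(24g/\alpha^2+12)\tau^2$.*

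PROOF. At most $r$ ranges contain more than $gm/r$ keys of $A$. Let $F$ be their span. Then $D^2\le gm/r$, so $\rho(A,a)\le8g/(\alpha^2k)$. Apply Theorem 8. □

For a partition $g=1$. For a product of hierarchies, $g$ is the product of their numbers of levels. Thus for fixed hierarchies and fixed $c$, the error is $O(\tau)$ however large $k$ is.

### 5.2 Order and Product Space

Now let the keys lie in a product of $d$ ordered sets, of any size. A box is a product of intervals. This also covers hierarchies of unbounded depth, by listing their leaves in depth-first order. Let $\mathcal Q$ contain $t^{-1/2}\mathbf 1_R$ for every $t\ge1$ and every union $R$ of $t$ disjoint boxes.

**Theorem 13.** *With this family, every union of $t$ disjoint boxes has error level*
$$O_d\!\left(t\,\alpha^{-2}\tau^2\log^{2d-2}k\right).$$
*For $0<\xi<1$, with probability at least $1-\xi$ all boxes simultaneously have error*
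$$O_d\!\left(\alpha^{-1}\tau\log^{d-1}k\,\sqrt{\log(k/\xi)}\right).$$

PROOF. Rank the keys of $A$ in each coordinate, breaking ties arbitrarily. Each rank lies in $\ell=\lceil\log_2m\rceil+1$ dyadic intervals. For each product of dyadic intervals in the first $d-1$ coordinates, list its keys in order of the last coordinate. Cut each list into blocks of $b=\lceil m\ell^{d-1}/r\rceil$ consecutive keys and a shorter remainder. Each key appears in $\ell^{d-1}$ lists, so there are at most $r$ full blocks. Let $F$ be the span of their indicators.

On $A$, a box is a disjoint union of at most $(2\ell)^{d-1}$ contiguous pieces of lists. Each piece consists of full blocks and at most $2b$ other keys. For disjoint boxes these leftover sets are disjoint. Hence every query in $\mathcal Q$ is at squared distance at most $2b(2\ell)^{d-1}$ from $F$. Lemma 10(a) gives $\rho^*=O_d(\ell^{2d-2}/r)$, and Theorem 8 gives the first claim.

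For the second claim, recall that only light keys contribute error. Scan each coordinate, and place a cut at a value whenever the light weight accumulated since the previous cut exceeds $M$. By (3) there are at most $k$ cuts. They divide the coordinate into at most $2k+1$ cells: the cut values, and open intervals of light weight at most $M$.

At most $(2k+2)^{2d}$ boxes are products of runs of cells, and they depend only on the input. A union bound gives the stated error for all of them. Any box $R$ lies between two of them, $R^-\subseteq R\subseteq R^+$, where $R^-$ may be empty and $R^+\setminus R^-$ has light weight at most $2dM$. Since $a\ge0$, the error on $R$ exceeds the larger of their errors by at most $2dM$. □

## 6. LOWER BOUNDS

### 6.1 Arbitrary Summaries

**Theorem 14.** *For all $d\ge2$ and $k\ge2$ there are $2k$ unit-weight keys in $\mathbb R^d$ on which every random summary of size at most $k$, with arbitrary real weights, has mean squared error $\Omega_d(\log^{2d-2}k)$ on some box.*

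On this input $\tau=2c$. For fixed $c$ and $d$, the bound of Theorem 13 on a single box is therefore tight. The proof uses tensor powers of the prefix-sum matrix, as do Matoušek, Nikolov and Talwar [14].

PROOF. Let $N=8k$ and $A=[N]^d$. Let $\pi$ be uniform on the boxes $\prod_e[1,x_e]$ with $x\in A$. Then $K_\pi=(T^\top T/N)^{\otimes d}$, where $T$ is the $N\times N$ lower triangular matrix of ones. The singular values of $T$ are
$$\frac1{2\sin\frac{(2i-1)\pi}{4N+2}}\ \ge\ \frac N{4i},\qquad i=1,\dots,N,$$
where $\pi$ in this display is the usual constant. So the eigenvalue of $K_\pi$ indexed by $(i_1,\dots,i_d)$ is at least $|A|/(16^d(i_1\cdots i_d)^2)$.

Let $y$ be the least integer such that at least $8k$ tuples of $d$ positive integers have product at most $y$. Clearly $y\le N$, so these tuples lie in $[N]^d$. The number of tuples with product at most $y$ is asymptotic to $y\ln^{d-1}y/(d-1)!$, so $y=O_d(k/\log^{d-1}k)$. Now $\lambda_{8k}\ge|A|/(16^dy^2)$. Lemma 11 with $j=8k$ gives $2k$ keys with halving error at least $2k^2/(16^dy^2)$. □

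### 6.2 Weight-Bounded Summaries

No pivot rule within the framework of [4] can approach Theorem 13. The argument resembles the grid lower bound for crossing numbers of matchings; see [13].

**Theorem 15.** *Let $d\ge2$, and give unit weights to the grid $[N]^d$, where $n=N^d\ge2k$. Every weight-bounded summary of size at most $k$ has variance at least $\tau_k^2k^{1-1/d}/(48d)$ on some box.*

PROOF. For $i\ne j$ put $c_{ij}=1-\mathsf E[a_ia_j]$. Nonnegativity and the product inequality give $0\le c_{ij}\le1$. Because the total weight is fixed,
$$\mathsf{Var}[a_R]=\sum_{i\in R,\,j\notin R}c_{ij},\qquad\sum_{i\ne j}c_{ij}=\mathsf E\sum_ia_i^2-n\ge\frac{n^2}k-n\ge\frac{n^2}{2k}.$$
Let $u=N/(3(4k)^{1/d})$. Each key has at most $(3u)^d=n/(4k)$ others at $\ell_\infty$ distance less than $u$. So the ordered pairs at distance at least $u$ contribute at least $n^2/(4k)$ to $\sum_{i\ne j}c_{ij}$.

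Each such pair is separated by at least $u$ of the $dN$ boxes $\{x:x_e\le t\}$. The average variance of these boxes is thus at least $un^2/(8kdN)$. Substitute $\tau_k=n/k$ and $4^{1/d}\le2$. □

## 7. CONCLUDING REMARKS

For worst-case error on individual bounded queries, neither the restriction to one pass nor the VarOpt guarantees on subsets costs more than a constant factor in sample size. In two dimensions, replacing the product inequalities by a covariance condition lowers the worst-case variance on a box from $\Omega(\tau^2\sqrt k)$ to the optimal $\Theta(\tau^2\log^2k)$, for fixed $c$.

Several questions remain. We do not know whether the factor $\alpha^{-2}$ is needed as $c\to1$. Our bound for all boxes at once has the order of their combinatorial discrepancy, but we have not proved it optimal for weighted samples. The main practical question is whether similar guarantees are possible with fast updates.

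## 8. REFERENCES

[1] N. Bansal. Constructive algorithms for discrepancy minimization. In *IEEE FOCS*, 2010.

[2] N. Bansal. On a generalization of iterated and randomized rounding. In *ACM STOC*, 2019.

[3] N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. In *ACM STOC*, 2017.

[4] E. Cohen, G. Cormode, and N. Duffield. Structure-aware sampling on data streams. In *ACM SIGMETRICS*, 2011.

[5] E. Cohen, G. Cormode, and N. Duffield. Structure-aware sampling: Flexible and accurate summarization. arXiv:1102.5146, 2011.

[6] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Stream sampling for variance-optimal estimation of subset sums. In *ACM-SIAM SODA*, 2009.

[7] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[8] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3(1):100–118, 1975.

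[9] Z. Karnin, K. Lang, and E. Liberty. Optimal quantile approximation in streams. In *IEEE FOCS*, 2016.

[10] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019.

[11] K. G. Larsen. Constructive discrepancy minimization with hereditary L2 guarantees. In *STACS*, 2019.

[12] Y. Lei. Tusnády's problem and online two-sample thinning. arXiv:2611.08455, 2026.

[13] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[14] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020.

[15] A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika*, 63(3), 2017.

[16] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *ACM STOC*, 2013.

[17] D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 190:83–91, 2012.

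[18] Y. Tillé. A general result for selecting balanced unequal probability samples from a stream. *Inform. Process. Lett.*, 152:105840, 2019.

[19] Z. Wei. Tight bounds for Tusnády's problem in the plane. arXiv:2610.08130, 2026.

[20] N. Wengiel. Resolving Tusnády's problem. arXiv:2611.06998, 2026.

## APPENDIX

## A. OMITTED PROOFS

### Proof of Lemma 6

We use induction over pivots. Let $M'$ be the largest earlier cap, or 0 if there is none. The altered keys have both true and adjusted weights at most $M'$, and their total is preserved. Hence, summing over the keys seen so far,
$$\sum_i\min\{1,a_i/x\}=\sum_i\min\{1,w_i/x\}\qquad\text{for all positive }x\ge M'.$$
The true threshold $\tau_{pk}$ is at least $M'$, so it also solves the threshold equation for $a$. That solution is unique, because more than $pk$ keys are stored. This identifies the current cap $M$.

A move changes weights in $[L,M-L]$ by at most $\delta<L$, so they stay in $(0,M)$. A pair pivot produces a weight below $2L\le M$. A key altered for the first time has $w_i=a_i<M$. The invariant is therefore maintained.

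During the pivot, $\sum_i\min\{1,a_i/M\}$ stays equal to $(1-\alpha)^2k$. Since $\eta^2\le\alpha$, each key above $M-L$ contributes at least $1-\alpha$, so there are at most $(1-\alpha)k$ such keys. When a move is required, at least $k+1$ keys are stored and at most one is below $L$. This leaves at least $\alpha k$ keys in $[L,M-L]$, and hence at least $m$. □

### Proof of Lemma 7

Let $\Psi(a)=\sum_ia_i^{3/2}$. Only light keys change, and their weights stay at most $M$. By (3), $\Psi(a)-\Psi(w)\le kM^{3/2}$ at all times.

A move is orthogonal to the gradient of $\Psi$, and the second derivative of $x^{3/2}$ is at least $3/(4\sqrt M)$ on $(0,M]$. So a move raises $\Psi$ by at least $3\delta^2/(8\sqrt M)$.

A pair pivot on weights $x,y\le\eta^2M$ raises $\Psi$ by
$$(x+y)^{3/2}-x^{3/2}-y^{3/2}=\int_0^x\!\!\int_0^y\frac{3\,dv\,du}{4\sqrt{u+v}}\ \ge\ \frac{xy}{2\eta\sqrt M}.$$
Summing gives both inequalities, for every finite initial part of the run.

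Finally, apply the first inequality to the prefix that ends with a given call. The moves of that call have $\delta^2=\alpha^2\eta^4M^2/(9m)$, which bounds their number. □

### Proof of Theorem 2

By Lemma 7 the run has boundedly many steps. Each step has mean zero and preserves the total, and each pivot discards exactly one key. With Lemma 6 and $M\le\tau$, this proves the assertions before the exponential inequality.

Let $J'$ be the set of light keys in $J$. Put $\beta=e^{\theta M/p}-1>-1$ and
$$\Phi(a)=\prod_{i\in J'}(1+\beta a_i/M)^p .$$
We show that $\Phi$ is a supermartingale.

**Pair pivots.** If both keys are in $J'$, with weights $x$ and $y$, then $\Phi$ does not increase, because $1+\beta(x+y)/M\le(1+\beta x/M)(1+\beta y/M)$. If just one is in $J'$, apply Jensen's inequality to its concave factor. Otherwise $\Phi$ is unchanged.

**Moves.** Let $L$ and $\delta$ be the current values. Put $g_i=\beta/(M+\beta a_i)$ for $i\in A\cap J'$, and $g_i=0$ otherwise. Then
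$$|g_i|\le\max\{1/a_i,\ 1/(M-a_i)\}\le1/L .$$
The move multiplies $\Phi$ by $\prod_i(1+z_i)^p$, where $z_i=g_i\Delta_i$. Set
$$\zeta=\alpha/3,\qquad X=\sum_iz_i,\qquad Y=\sum_iz_i^2 .$$
We have $\sum_i|z_i|\le\delta\sqrt m/L=\zeta$. Admissibility gives $(1-\alpha)\mathsf EX^2\le\mathsf EY$, where expectations are conditional on the past.

For $|z|\le\zeta$ we have $\ln(1+z)\le z-(1-\zeta)z^2/2$. Average over the sign of the move and use $\cosh x\le e^{x^2/2}$. The average multiplier is at most $e^G$, where
$$G=\tfrac p2\left(pX^2-(1-\zeta)Y\right),\qquad|G|\le\zeta .$$
Since $e^G\le1+G+\zeta|G|$ and $|G|\le\frac p2(pX^2+Y)$,
$$\mathsf Ee^G\le1+\tfrac p2\left(p(1+\zeta)\,\mathsf EX^2-(1-2\zeta)\,\mathsf EY\right)\le1 .$$
The last step uses $p(1+\zeta)/(1-\alpha)=(1-\alpha)(1+\zeta)\le1-2\zeta$.

**Comparison with Poisson sampling.** Convexity gives $e^{\theta x/p}\le1+\beta x/M$ on $[0,M]$. Therefore
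$$\mathsf Ee^{\theta a_{J'}}\le\Phi(w)\le\prod_{i\in J'}\left(1+w_i\frac{e^{\theta M/p}-1}{M/p}\right)\le\prod_{i\in J'}\left(1+w_i\frac{e^{\theta\tau}-1}\tau\right)=\mathsf Ee^{\theta a^*_{J'}} .$$
The second inequality is $(1+x)^p\le1+px$. The third holds because $M/p\le\tau$ and $(e^{\theta x}-1)/x$ is nondecreasing in $x>0$, for either sign of $\theta$. Each key of $J\setminus J'$ is exact, and $e^{\theta w_i}\le\mathsf Ee^{\theta a_i^*}$ by Jensen's inequality. This proves the exponential inequality.

Its two sides have the same value and first derivative at $\theta=0$. Comparing second derivatives gives the variance bound. If all keys of $J$ have $w_i<\tau$, the right side is at most $\exp(w_J(e^{\theta\tau}-1)/\tau)$. Markov's inequality with $\theta=\ln(v/w_J)/\tau$ gives (2). □

### Proof of Theorem 8

The error $q(a)-q(w)$ is a martingale that starts at 0. A move has conditional variance $\delta^2q^\top Cq\le\delta^2(\rho^*+\eta)$. A pair pivot has conditional variance $a_ia_j(q(i)-q(j))^2\le4a_ia_j$. By Lemma 7 these always sum to at most
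$$v=(3\rho^*+11\eta)kM^2,$$
which bounds the mean squared error.

A move changes the error by at most $\delta\sqrt m\le L$, and a pair pivot by at most $2L$. So all increments are at most $b=2\eta^2M$ in absolute value. By (3) the error never exceeds $2kM$ in absolute value, so we need only consider $x\le2kM$. For such $x$ we have $bx/3\le\eta kM^2$. Freedman's inequality now gives the tail bound with $V=v+\eta kM^2$. □

### Proof of Lemma 9

Let $u_i^\top$ be the rows of $U$, and fix $\kappa>0$. For $x\in(0,1]^m$, let $D$ be the diagonal matrix with entries $x_i$, and let $G=U^\top DU$. Choose $x$ to maximize
$$\alpha\sum_i\ln x_i-\ln\det(\kappa I+G).$$
A maximizer exists, because the second term is bounded and the first tends to $-\infty$ when any $x_i\to0$.

The derivative with respect to $\ln x_i$ is $\alpha-\ell_i$, where $\ell_i=x_iu_i^\top(\kappa I+G)^{-1}u_i\ge0$. At the maximizer, $\ell_i\le\alpha$ for all $i$, with equality when $x_i<1$. Also $\sum_i\ell_i=\operatorname{tr}\,G(\kappa I+G)^{-1}\le t$. Hence at most $t/\alpha$ entries of $x$ are below 1.

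Define
$$S_\kappa=D-DU(\kappa I+G)^{-1}U^\top D=\left(D^{-1}+UU^\top/\kappa\right)^{-1}.$$
Then $0\preceq S_\kappa\preceq D\preceq I$, and its diagonal entries are $x_i(1-\ell_i)\ge(1-\alpha)x_i$. It follows that
$$(1-\alpha)S_\kappa\preceq\operatorname{diag}S_\kappa,\qquad\operatorname{tr}S_\kappa\ge(1-\alpha)(m-t/\alpha).$$
Moreover $U^\top S_\kappa U=\kappa G(\kappa I+G)^{-1}\preceq\kappa I$.

Let $S$ be a limit point of $S_\kappa$ as $\kappa\to0$. The inequalities pass to the limit, and $U^\top SU=0$ with $S\succeq0$ gives $SU=0$. □
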